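# Optimal Constraint Violation in Time-Varying Strongly Convex Optimisation with Insufficient Overlap

Claude

*Autonomous unpublished manuscript*

***Abstract*— Running projected gradient descent is known to become feasible if each constraint set retains the part of its predecessor lying within a large enough radius of the minimiser. This paper determines what is achievable for every smaller radius. A scalar recursion characterises, in high dimension, exactly which sequences of constraint violations can be forced on deterministic methods using one gradient per step. A single iteration, based on an over-relaxed projection, is minimax optimal for all monotone continuous measures of violation at once. Below the known radius, every method can be kept infeasible at all late times. Nevertheless, the worst-case root-mean-square violation of projected gradient descent with its standard step size can be reduced by the square root of the condition number, without weakening the tracking bound. The optimal frequency of violations above a given tolerance is also found. It is given by a rotation number, and forms a devil's staircase.**

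## I. Introduction

A running optimisation method commits to each decision before the next constraint set is revealed, so projection alone does not make that decision feasible. Selvaratnam, Shames, Manton and Zamani [20] address this through an *overlap* condition: feasible points within distance $R$ of the current minimiser remain feasible for one more step. If the costs have condition number $\kappa$ and the minimiser moves by at most $V$ per step, their Proposition 4.1 shows that optimally tuned projected gradient descent is eventually feasible when

$$R>R_c:=\tfrac12(\kappa-1)V.$$

We ask what happens when the overlap is smaller. How far outside the constraints must a method stray, and how often?

Earlier analyses of running methods concentrate on the distance to the minimiser. Upper bounds appear in [16], [20], [21]. In [11], the bound for gradient descent is shown to be tight, and a lower bound of $\frac12(\sqrt\kappa-1)V$ is proved in $\ell^2$ for linear-span methods, which may also revisit old costs. Such lower bounds do not imply repeated infeasibility. A method may remain feasible while far from the minimiser, and every violated constraint gives it information about where the minimiser is.

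Constraint violation is studied extensively in online convex optimisation. Cumulative violation is bounded in [13], [19], [22] when all the constraints share a feasible point, and a lower bound for one projection algorithm is given in [2]. Slowly varying constraint functions are treated in [6], [9], [10]. The overlap condition provides no common feasible point, and it permits arbitrary changes far from the minimiser. We know of no earlier result that determines the optimal violation under this condition for $R<R_c$.

Several of our tools have precedents. Over-relaxed projections originate in [1], [12], enclosing balls guide the iterates in [4], and feasibility steps are combined with online gradient steps in [7]. Our lower bound uses a resisting oracle [14], and its minimiser has a sliding geometric tail as in [11]. Threshold policies for a different scalar control problem are linked to discontinuous interval maps in [5]. The facts we need on rotation numbers and mode locking are classical [8], [17], [18].

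Our contribution is a description of the entire violation sequence, with matching upper and lower bounds over an infinite horizon in finite dimension. Section II specifies the model. Section III gives the method and its guarantee, and Section IV proves that this guarantee cannot be improved. Section V derives the optimal peak violation, persistent violation and violation frequency. Two examples follow in Section VI.

## II. Problem Formulation

For $k\in\mathbb N_0:=\{0,1,\dots\}$, let $x_k^\star$ minimise $f_k:\mathbb R^n\to\mathbb R$ over $X_k\subset\mathbb R^n$. Fix an initial point $x_0$ and constants $0<\sigma<L$, $V>0$, $D>0$ and $R\ge0$. An *instance* is a sequence $(f_k,X_k)$ satisfying the following conditions.

*Assumption 1 (Costs):* Each $f_k$ is twice continuously differentiable, with $\sigma I\preceq\nabla^2f_k\preceq LI$.

*Assumption 2 (Constraints):* Each $X_k$ is non-empty, closed and convex.

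*Assumption 3 (Drift):* $\|x_0-x_0^\star\|\le D$, and $\|x_{k+1}^\star-x_k^\star\|\le V$ for all $k$.

*Assumption 4 (Overlap):* For all $k$,
$$\{x\in X_k\mid\|x-x_k^\star\|\le R\}\subset X_{k+1}.$$

These are the hypotheses of [20, Proposition 4.1], with a named bound on the initial error and no lower bound on $R$.

A *method* is a deterministic rule with unlimited memory and computation, which knows the constants above. At time $k$, having committed to $x_k$, it sees the whole set $X_k$. It then selects any point $w_k\in\mathbb R^n$, receives $f_k(w_k)$ and $\nabla f_k(w_k)$, and commits to $x_{k+1}$. Its *violation sequence* is
$$d_k:=\operatorname{dist}(x_k,X_k),\qquad k\ge1.$$

Put
$$\kappa:=\frac L\sigma,\qquad\alpha:=\frac2{\sigma+L},\qquad\rho:=\frac{\kappa-1}{\kappa+1},\qquad F(s):=\rho(s+V).$$
The fixed point of $F$ is $R_c=\rho V/(1-\rho)$. Write $P_X$ for projection onto $X$, and $t_+:=\max\{t,0\}$. We use the standard contraction estimate
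$$\|P_{X_k}(w-\alpha\nabla f_k(w))-x_k^\star\|\le\rho\|w-x_k^\star\|,\tag{1}$$
valid for all $w\in\mathbb R^n$ by [3, Proposition 6.1.8] and [20, Lemma 3.1].

## III. General Violation Bounds

*Definition 3.1 (Profile):* Given any angles $\theta_1,\theta_2,\ldots\in[0,\frac\pi2]$, let
$$r_1=\rho D,\qquad r_{k+1}=F(r_k\cos\theta_k),\qquad p_k=(r_k-R)_+\sin\theta_k.\tag{2}$$
The sequence $p=(p_k)$ is called a *profile*, and $\mathcal P$ denotes the set of all profiles.

Our method maintains the radius $r_k$ and infers each angle from the observed violation. Set $w_0=x_0$. For $k\ge1$, set $\theta_k=0$ and $w_k=x_k$ if $d_k=0$. Otherwise set
$$\sin\theta_k=\frac{d_k}{r_k-R},\qquad w_k=x_k+\frac{r_k}{r_k-R}\big(P_{X_k}(x_k)-x_k\big).\tag{3}$$
In all cases, obtain $r_{k+1}$ from (2) and take
$$x_{k+1}=P_{X_k}\big(w_k-\alpha\nabla f_k(w_k)\big).\tag{4}$$
Each step costs one gradient and at most two projections.

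*Theorem 3.1 (Violation dynamics):* On every instance, in every dimension, the method (3)–(4) is well defined. Its violation sequence is the profile generated by its angles, and $\|x_k-x_{k-1}^\star\|\le r_k$ for all $k\ge1$.

*Proof:* Let $z:=x_{k-1}^\star$ and $e:=\|x_k-z\|$. We prove $e\le r_k$ by induction, the case $k=1$ being (1).

Suppose $d_k>0$. Since $x_k\in X_{k-1}\setminus X_k$, Assumption 4 gives $e>R$. The point
$$y:=x_k+(1-R/e)(z-x_k)$$
lies in $X_{k-1}$ at distance $R$ from $z$, and hence lies in $X_k$. Let $u:=(P_{X_k}(x_k)-x_k)/d_k$. The projection inequality gives $\langle u,y-x_k\rangle\ge d_k$. Thus $d_k\le e-R\le r_k-R$, so (3) is well defined. Moreover,
$$\langle u,z-x_k\rangle\ge\frac{d_ke}{e-R}\ge\frac{d_kr_k}{r_k-R}=r_k\sin\theta_k.$$
As $w_k=x_k+(r_k\sin\theta_k)u$, we obtain
$$\|w_k-z\|^2\le e^2-r_k^2\sin^2\theta_k\le r_k^2\cos^2\theta_k.\tag{5}$$
This also holds when $d_k=0$, and in both cases $d_k=p_k$. Assumption 3 and (1) now yield $\|x_{k+1}-x_k^\star\|\le F(r_k\cos\theta_k)$. ∎

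*Corollary 3.2:* Every profile satisfies $\limsup_k r_k\le R_c$ and
$$\limsup_{T\to\infty}\Big(\frac1T\sum_{k=1}^Tp_k^2\Big)^{1/2}\le\frac{(R_c-R)_+}{\sqrt\kappa}.\tag{6}$$

*Proof:* The first claim follows from $r_{k+1}\le F(r_k)$. With $s_k:=r_k\cos\theta_k$, maximising a quadratic in $s_k$ gives
$$r_{k+1}^2-r_k^2+r_k^2\sin^2\theta_k=\rho^2(s_k+V)^2-s_k^2\le\frac{\rho^2V^2}{1-\rho^2}=\frac{R_c^2}\kappa.\tag{7}$$
Average over $k$, and use $p_k=(1-R/r_k)_+\,r_k\sin\theta_k$. ∎

*Remark 3.1:* The method therefore keeps the steady-state bounds $R_c$ on $\|x_{k+1}-x_k^\star\|$ and $R_c+V$ on $\|x_k-x_k^\star\|$ from [20, Remark 3.3]. The root-mean-square violation of projected gradient descent with step $\alpha$ can equal $(R_c-R)_+$, as shown in Section VI-A.

## IV. Optimality of the Bounds

We now show that every profile can be forced on every method. The dimension required depends on neither the profile nor the time horizon.

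*Theorem 4.1 (Converse):* Let $\epsilon\in(0,1]$ and $B:=\max\{2,\kappa,D/V,R/V\}$. There is $n_0$, bounded by a polynomial in $B/\epsilon$, such that the following holds for all $n\ge n_0$. For every profile $p$ and every method, some instance in $\mathbb R^n$ with quadratic costs and compact constraints yields
$$d_k\ge p_k-\epsilon V\qquad\text{for all }k\ge1.$$

The proof of Theorem 3.1 uses only one point $y$ of the protected set in Assumption 4. To match it, we must ensure that no other protected point obstructs the next cut. We arrange the candidate minimisers as branches of a tree, so that two candidates have nearly orthogonal tails once they separate, and take their convex hull. A slow decay and one extra coordinate, acting as a clock, allow dimensions to be reused.

*Proof:* Scale and translate so that $V=1$ and $x_0=0$. Define
$$\gamma:=\frac\epsilon{3B^2},\quad\beta:=\frac{\gamma^2}{9B^2},\quad\lambda:=1-\frac\beta2,\quad A:=\frac{8B}\beta,\quad\delta:=\frac\beta{3A^2},\quad N:=\Big\lceil\frac1\delta\Big\rceil.$$
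Since $1-\rho\ge1/B$, we have $\rho\le1-\beta\le\lambda^2$. Also $\lambda^N\le e^{-\beta/(2\delta)}\le8\delta^2/\beta^2\le\delta$.

*Step 1: The tree.* Take an infinite tree with root $v_0$, in which every vertex has $N(N+1)+1$ children. By Lemma A.1, once $n\ge n_0=O(N^3\log N)$, we can label its vertices by unit vectors $u(\cdot)\in\mathbb R^{n-1}$ so that labels of distinct vertices within distance $5N$ have inner product at most $\delta$ in absolute value.

A *branch* is a path $v=(v_1,v_2,\dots)$ descending from the root. A *packet at $v_j$* is a sum $\sum_{i\ge1}a_iu(v_i)$ along a branch, with
$$0\le a_i\le2B\lambda^{|i-j|}.$$
Its coefficients sum to at most $A$, and those with $|i-j|>N$ sum to at most $A\delta$. Hence two packets at vertices within distance $3N$ satisfy
$$\Big|\Big\langle\sum_ia_iu(v_i),\sum_ia_i'u(v_i')\Big\rangle-\sum_{i:\,v_i=v_i'}a_ia_i'\Big|\le3\delta A^2=\beta.\tag{8}$$

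*Step 2: Candidate minimisers.* Let $\theta_k,r_k$ generate $p$. Put $\tilde\rho:=(1-\gamma)\rho$ and
$$\ell_0:=(1-\gamma)D,\qquad\tilde r_k:=\tilde\rho\,\ell_{k-1},\qquad\ell_k:=\tilde r_k\cos\theta_k+1-\gamma.$$
All of $r_k,\tilde r_k,\ell_k$ are at most $B$. We have $0\le r_1-\tilde r_1\le2\gamma B$ and $0\le r_{k+1}-\tilde r_{k+1}\le\rho(r_k-\tilde r_k)+2\gamma B$. Therefore
$$0\le r_k-\tilde r_k\le2\gamma B^2.\tag{9}$$

Set $\psi_{2k}:=\theta_k$ and $\psi_{2k+1}:=\arccos\tilde\rho$. For any branch $v$, define
$$\pi_{j,i}:=\sin\psi_i\prod_{l=j}^{i-1}\cos\psi_l,\qquad\omega_j:=\sum_{i\ge j}\pi_{j,i}\,u(v_i).$$
Then $\sum_i\pi_{j,i}^2=1$ and $\pi_{j,i}\le\rho^{\lfloor(i-j)/2\rfloor}\le2\lambda^{i-j}$. So $\omega_j$ is a packet at $v_j$, and (8) gives $|\|\omega_j\|^2-1|\le\beta$.

Starting from $c_0:=0$, define
$$\begin{aligned}\hat c_k&:=c_k+\ell_k\sin\psi_{2k+1}\,u(v_{2k+1}),\\ m_{k+1}&:=\hat c_k+\tilde r_{k+1}\sin\theta_{k+1}\,u(v_{2k+2}),\\ c_{k+1}&:=(1-\beta)m_{k+1}.\end{aligned}$$
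Because $\omega_j=\sin\psi_j\,u(v_j)+\cos\psi_j\,\omega_{j+1}$, we can write
$$z_k(v):=c_k+\ell_k\omega_{2k+1}=\hat c_k+\tilde r_{k+1}\omega_{2k+2}=m_{k+1}+\tilde r_{k+1}\cos\theta_{k+1}\,\omega_{2k+3}.\tag{10}$$
For $i\le2k$, the coefficient of $u(v_i)$ in $m_k$ is at most $B(1-\beta)^{\lfloor(2k-i)/2\rfloor}$. Thus $m_k$ is a packet at $v_{2k}$, and $z_k(v)$ is a packet at $v_{2k+1}$. By (8),
$$\|m_k\|^2\le2B^2/\beta+\beta\le4B^2/\beta.\tag{11}$$

*Step 3: Interaction with the method.* Identify $\mathbb R^n$ with $\mathbb R^{n-1}\times\mathbb R$. Let $q_{2k}$ be the first block of $x_k$ for $k\ge1$. Let $q_{2k+1}$ be the first block of $w_k$, minus $c_k$. As soon as $q_j$ is known, choose a child $v_j$ of $v_{j-1}$ such that
$$|\langle u(v_j),q_l\rangle|\le\sqrt{2\delta}\,\|q_l\|\qquad\text{for }\max\{1,j-N\}\le l\le j.\tag{12}$$
Each $q_l$ rules out at most $N$ children by Lemma A.1, so such a child exists.

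Let $C_k$ be the closed convex hull of the points
$$(z_i(v'),\beta i),\qquad0\le i\le k,\quad v'\text{ any branch through }v_{2i}.$$
These sets are compact and increase with $k$. Announce $X_0:=C_0$ and, for $k\ge1$,
$$X_k:=\{(y,t)\in C_k\mid\langle y,u(v_{2k})\rangle\ge h_k\},\qquad h_k:=(\tilde r_k-R)\sin\theta_k-3B\beta.$$
Answer the query $w_k$ with the value $0$ and the gradient $(w_k-y_k)/\alpha$, where $y_k:=(\hat c_k,\beta k)$.

Each response uses only vertices already chosen. The interaction thus determines a full branch $v$, and we set $z_k:=z_k(v)$ and $x_k^\star:=(z_k,\beta k)$. We next show that one fixed instance, with these minimisers, produces all the responses.

*Step 4: Costs.* Let $j=2k+1$. By (12) and the tail bound for packets,
$$|\langle\omega_j,q_j\rangle|\le(A\sqrt{2\delta}+A\delta)\|q_j\|\le\sqrt\beta\,\|q_j\|.$$
Consequently,
$$\|w_k-x_k^\star\|^2\ge\|q_j-\ell_k\omega_j\|^2\ge(1-2\beta)\ell_k^2.$$
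From (10) and $3\beta\le\gamma$,
$$\|y_k-x_k^\star\|^2\le\rho^2(1-\gamma)^2(1+\beta)\ell_k^2\le\rho^2(1-2\beta)\ell_k^2.$$
Lemma A.2 therefore supplies a quadratic $f_k$ that satisfies Assumption 1, has unconstrained minimiser $x_k^\star$, and gives the announced answer at $w_k$.

Clearly $x_k^\star\in C_k$. For $k\ge1$, (8) gives
$$\langle z_k,u(v_{2k})\rangle\ge(1-\beta)\tilde r_k\sin\theta_k-\beta\ge h_k.$$
So $x_k^\star\in X_k$. It is therefore the constrained minimiser, and Assumption 2 holds.

*Step 5: Drift.* We have $\|x_0^\star\|\le(1-\gamma)(1+\beta)D\le D$. By (10), $z_k-z_{k-1}=-\beta m_k+(1-\gamma)\omega_{2k+1}$. Using (11),
$$\|x_k^\star-x_{k-1}^\star\|\le\beta+2B\sqrt\beta+(1-\gamma)(1+\beta)\le1-\gamma+3B\sqrt\beta=1.$$

*Step 6: Overlap.* Fix $k\ge1$. Write $u:=u(v_{2k})$, $\omega:=\omega_{2k}$ and $g:=u-\sin\theta_k\,\omega$, all along the chosen branch. We claim that
$$\langle y,g\rangle\ge-2\beta-\frac{3A}N\Big(k-1-\frac t\beta\Big)\qquad\text{for all }(y,t)\in C_{k-1}.\tag{13}$$
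The inequality is affine, so it suffices to check each generator $(z_i(v'),\beta i)$ with $i\le k-1$. If $k-i>N$, it follows from $\|z_i(v')\|\le A$ and $\|g\|\le3$.

If $k-i\le N$, the vertices $v'_{2i+1}$ and $v_{2k}$ are within distance $3N$, so (8) applies. At depths $j\ge2k$, the coefficients of $z_i(v')$ are $\mu\pi_{2k,j}$ for some $\mu\ge0$ independent of $j$. There are two cases.

- If $v'_{2k}\ne v_{2k}$, the branches share no vertex at these depths. The inner products of $z_i(v')$ with $u$ and with $\omega$ are then at most $\beta$ in absolute value.
- If $v'_{2k}=v_{2k}$, then $\langle z_i(v'),u\rangle\ge\mu\sin\theta_k-\beta$ and $\langle z_i(v'),\omega\rangle\le\mu+\beta$.

In both cases $\langle z_i(v'),g\rangle\ge-2\beta$, which proves (13).

Now let $(y,t)\in X_{k-1}$ lie within distance $R$ of $x_{k-1}^\star$. Then $k-1-t/\beta\le R/\beta\le A/8$, so (13) gives $\langle y,g\rangle\ge-3\beta$. By (8) and (10),
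$$\langle y,\omega\rangle\ge\langle z_{k-1},\omega\rangle-R\|\omega\|\ge\tilde r_k-\beta-R(1+\beta).$$
Together these imply
$$\langle y,u\rangle\ge(\tilde r_k-R)\sin\theta_k-(4+B)\beta\ge h_k.$$
Since $C_{k-1}\subset C_k$, we conclude that $(y,t)\in X_k$.

*Step 7: Violation.* First blocks of points in $X_k$ have norm at most $A$. If $\|q_{2k}\|>2A$, it follows that $d_k>A\ge p_k$. Otherwise (12) and (9) give
$$d_k\ge h_k-2A\sqrt{2\delta}\ge(r_k-R)\sin\theta_k-2\gamma B^2-3B\beta-2\sqrt\beta.$$
The three error terms total at most $3\gamma B^2=\epsilon$. As $d_k\ge0$, we obtain $d_k\ge p_k-\epsilon$. ∎

A *criterion* is a map $\mathcal J$ from non-negative sequences to $[0,\infty]$ that is monotone for the entrywise order. Its dimension-free minimax value is
$$\operatorname{val}(\mathcal J):=\sup_n\ \inf_{\text{methods}}\ \sup_{\text{instances}}\mathcal J(d).$$
Theorems 3.1 and 4.1 immediately give the following.

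*Corollary 4.2 (Simultaneous optimality):* Every criterion satisfies
$$\sup_{\epsilon>0}\ \sup_{p\in\mathcal P}\mathcal J\big((p-\epsilon)_+\big)\le\operatorname{val}(\mathcal J)\le\sup_{p\in\mathcal P}\mathcal J(p).\tag{14}$$
If $\mathcal J$ is continuous under uniform convergence, the bounds coincide. The method (3)–(4), which does not depend on $\mathcal J$, then attains the value.

This covers peak, mean, root-mean-square, discounted and finite-horizon cumulative violation.

## V. Analysis of the Steady State

### A. Peak and persistent violation

Define
$$\Delta(R):=\max_{0\le\theta\le\pi/2}\Big(\frac{\rho V}{1-\rho\cos\theta}-R\Big)\sin\theta.$$

*Proposition 5.1:* The minimax value of $\limsup_kd_k$ is $(R_c-R)_+$. The minimax value of $\liminf_kd_k$ is $\Delta(R)$.

*Proof:* By Corollary 4.2, it suffices to maximise over profiles. Corollary 3.2 bounds $\limsup p_k$ by $(R_c-R)_+$. This bound is attained by taking $\theta_k=\pi/2$ when $k$ is a square, and $\theta_k=0$ otherwise.

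A constant angle $\theta$ gives $r_k\to\rho V/(1-\rho\cos\theta)$, so some profile has $\liminf p_k=\Delta(R)$. For an arbitrary profile, pass to a subsequence along which $r_{k+1}\to\limsup_ir_i$, $r_k\to r$ and $\theta_k\to\theta$. Then $r\le F(r\cos\theta)$, so $r\le\rho V/(1-\rho\cos\theta)$. Along this subsequence, $\lim p_k\le\Delta(R)$. ∎

*Corollary 5.2 (Zero–one law):* If $R>R_c$, the method (3)–(4) satisfies $x_k\in X_k$ for all large $k$. If $R<R_c$ and $n$ is large enough, every method has an instance on which $x_k\notin X_k$ for all large $k$.

*Proof:* In the first case $r_k<R$ eventually. In the second, a small positive angle shows that $\Delta(R)>0$. Apply Theorem 4.1 to the best constant angle, with $\epsilon V<\Delta(R)$. ∎

*Remark 5.1:* This law depends on the precise form of the overlap condition. Suppose instead that the *whole* ball of radius $R>0$ about $x_{k-1}^\star$ lies in $X_k$. In the proof of Theorem 3.1, any violation then gives $\langle u,z-x_k\rangle\ge R$. The perceptron step [15] $w_k=x_k+Ru$ satisfies (5) with $r_k\sin\theta_k=R$. By (7), the long-run fraction of infeasible steps is at most $R_c^2/(\kappa R^2)$. At $R=R_c/2$ this is $4/\kappa$, whereas under Assumption 4 the fraction can be forced to equal $1$.

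*Remark 5.2:* For $\kappa\ge3$ and $R<R_c$,
$$\tfrac12\sqrt{1-R/R_c}\;\frac{R_c-R}{\sqrt\kappa}\le\Delta(R)\le\frac{R_c-R}{\sqrt\kappa}.$$
The upper bound follows from (6). For the lower bound, choose $\theta$ with $\rho V/(1-\rho\cos\theta)=r:=(R_c+R)/2$. Then $\sin^2\theta\ge1-\cos\theta=V/r-V/R_c\ge(1-R/R_c)/\kappa$.

### B. Frequency of violation

Intermediate frequencies appear once a tolerance $\tau>0$ is allowed. Let $\nu(R,\tau)$ be the minimax value of
$$\mathcal J_\tau(d):=\limsup_{T\to\infty}\frac1T\,\#\{k\le T\mid d_k\ge\tau\}.$$
By definition, $\nu$ is non-increasing in both arguments.

Suppose $R+\tau<R_c$, and define
$$H(r):=r\sqrt{1-\frac{\tau^2}{(r-R)^2}},\qquad r\ge R+\tau.$$
This is an increasing homeomorphism onto $[0,\infty)$, with $H(r)<r$. It is strictly concave, because $H(R+t)=\sqrt{t^2-\tau^2}+R\sqrt{1-\tau^2/t^2}$.

Let $J:=H^{-1}$. For $r>0$ and $0\le s\le r$, put $E(r,s):=(r-R)\sqrt{1-s^2/r^2}$. Then $E(r,s)-\tau$ has the same sign as $r-J(s)$. In terms of $s_k=r_k\cos\theta_k$, a profile may choose any $s_{k+1}\in[0,F(s_k)]$, and
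$$p_{k+1}\ge\tau\iff J(s_{k+1})\le F(s_k).\tag{15}$$
The next lemma identifies when it pays the adversary to postpone a violation.

*Lemma 5.3 (Single crossing):* Let
$$\Gamma(r):=\Big(\rho+\frac{R(1-\rho)(R_c-r)}{(r+V)(r-R)}\Big)\sqrt{1+\frac{2V}{r+H(r)}},$$
and set $b:=\min\{r\ge R+\tau\mid\Gamma(r)\le1\}$ and $a:=H(b)$. Then $b<R_c$, and $b$ is continuous in $(R,\tau)$. Furthermore, $F\circ J\ge J\circ F$ on $[0,a)$, and $F\circ J\le J\circ F$ on $[a,\infty)$.

*Proof:* Let $r=J(s)$, so that $\tau=(1-R/r)\sqrt{r^2-s^2}$. Direct substitution gives
$$E(F(r),F(s))=\Big(\rho-\frac R{r+V}\Big)\sqrt{(r-s)(r+s+2V)}=\tau\,\Gamma(r).$$
Thus $F(J(s))-J(F(s))$ has the sign of $\Gamma(r)-1$.

At $r=R_c$ we have $s<R_c$, so $F(s)>s$ and $J(F(s))>R_c=F(J(s))$. Hence $\Gamma(R_c)<1$. On $[R+\tau,R_c]$, the first factor of $\Gamma$ is positive and non-increasing, and the second is strictly decreasing. For $r\ge R_c$, the first factor is at most $\rho$, so $\Gamma(r)\le\Gamma(R_c)$. These facts give the stated inequalities. Together with joint continuity of $\Gamma$, they also give continuity of $b$. ∎

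Since $J(a)=b$ and $J(s)>s$, the formula
$$\chi(m+t):=J^m\big(a+t(b-a)\big),\qquad m\in\mathbb N_0,\ t\in[0,1),$$
defines an increasing homeomorphism from $[0,\infty)$ onto $[a,\infty)$. It satisfies $\chi(t+1)=J(\chi(t))$. Define $\Phi:\mathbb R\to\mathbb R$ by
$$\Phi(t):=\chi^{-1}(F(\chi(t)))\ \text{ on }[0,1),\qquad\Phi(t+1)=\Phi(t)+1.\tag{16}$$
The inequality $F(J(a))\le J(F(a))$ makes $\Phi$ strictly increasing, possibly with jumps at the integers. By Lemma A.3, its *rotation number* $\operatorname{rot}\Phi:=\lim_k\Phi^k(0)/k$ exists.

*Theorem 5.4 (Optimal frequency):* We have
$$\nu(R,\tau)=\begin{cases}\min\{1,\operatorname{rot}\Phi\},&R+\tau<R_c,\\0,&R+\tau\ge R_c,\end{cases}$$
and the method (3)–(4) attains this value for all $\tau$ simultaneously. Moreover:

1. $\nu$ is continuous on $[0,\infty)\times(0,\infty)$.
2. $\nu=1$ if and only if $\tau\le\Delta(R)$, and $\nu=0$ if and only if $\tau\ge R_c-R$.
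3. If either argument is fixed, every rational number in the interior of the range of $\nu$ is attained on an interval of positive length.

In particular, for $R<R_c$, the function $\nu(R,\cdot)$ is a devil's staircase. It falls continuously from $1$ to $0$, yet is locally constant on a dense open set.

*Proof:* Assume $R+\tau<R_c$ until stated otherwise.

*Step 1: Upper bound for profiles.* For $s,t\ge0$ and $m\in\mathbb N_0$, we claim that
$$J^m(s)=\chi(t)\implies J^m(F(s))\le\chi(\Phi(t)).\tag{17}$$
Write $\chi(t)=J^i(\bar s)$ with $\bar s\in[a,b)$, so that $\chi(\Phi(t))=J^i(F(\bar s))$. If $i\ge m$, then $s=J^{i-m}(\bar s)$, and Lemma 5.3 gives $F(s)\le J^{i-m}(F(\bar s))$. If $i<m$, then $\bar s=J^{m-i}(s)$, and the points $s,\dots,J^{m-i-1}(s)$ lie below $a$. The lemma then gives $F(\bar s)\ge J^{m-i}(F(s))$. Both cases imply (17).

Given a profile, fix $m_0$ with $J^{m_0}(0)\ge a$. Let $m_k:=m_0+\#\{i\le k\mid p_i\ge\tau\}$, and define $t_k$ by $\chi(t_k)=J^{m_k}(s_k)$. By (15) and (17),
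$$\chi(t_{k+1})\le J^{m_k}(F(s_k))\le\chi(\Phi(t_k)).$$
Hence $m_k-m_0\le t_k\le\Phi^{k-1}(t_1)$, and so $\mathcal J_\tau(p)\le\min\{1,\operatorname{rot}\Phi\}$.

*Step 2: Attainment.* A profile can reach any state $s_k=s<R_c$, by using zero angles until $r_k>s$.

If $\operatorname{rot}\Phi\ge1$, then $\sup_t(\Phi(t)-t)\ge1$. By compactness, some $s\in[a,b]$ has $F(s)\ge J(s)$. Reaching this state and staying there gives $p_k\ge\tau$ for all large $k$.

If $\operatorname{rot}\Phi<1$, then $t<\Phi(t)<t+1$ for all $t$. Reach the state $a$, and then follow the threshold rule
$$s_{k+1}=\begin{cases}F(s_k),&F(s_k)<b,\\H(F(s_k)),&F(s_k)\ge b.\end{cases}\tag{18}$$
In the coordinate $\chi^{-1}$, this rule is $\Phi$ modulo $1$. The second case gives $p_{k+1}=\tau$, and it occurs exactly when the integer part of the $\Phi$-orbit increases. Its frequency is therefore $\operatorname{rot}\Phi$.

*Step 3: Continuity and the value.* The expression $\chi^{-1}(F(\chi(t)))$ is jointly continuous in $(R,\tau)$ and $t\in[0,1]$. Thus $\Phi$ depends continuously on $(R,\tau)$ in the uniform metric, and $\operatorname{rot}\Phi$ is continuous by Lemma A.3. Since $\mathcal J_\tau((p-\epsilon)_+)=\mathcal J_{\tau+\epsilon}(p)$, both bounds in (14) equal $\min\{1,\operatorname{rot}\Phi\}$.

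The profiles in Step 2 eventually satisfy $r_k<R_c$. Thereafter, two violations of size at least $\tau$ that are $i$ steps apart require $F^i(H(R_c))\ge R+\tau$, that is,
$$\rho^i\big(R_c-H(R_c)\big)\le R_c-R-\tau.$$
As $(R,\tau)$ approaches a point with $R+\tau=R_c$ and $\tau>0$, we have $H(R_c)\to0$. This forces $i\to\infty$, so $\sup_p\mathcal J_\tau(p)\to0$.

By monotonicity in $\tau$, this supremum vanishes when $R<R_c\le R+\tau$. It also vanishes for $R\ge R_c$, since then $p_k\to0$. This proves the formula, its attainment by (3)–(4), and claim 1.

*Step 4: Extreme values.* Let $R+\tau<R_c$. Since $F(s)>s$ on $[a,b]$, we have $\inf_t(\Phi(t)-t)>0$, and so $\nu>0$. If $\nu=1$, Step 2 and Proposition 5.1 give $\tau\le\Delta(R)$. Conversely, a constant angle gives $\nu=1$ for $\tau<\Delta(R)$, and continuity covers equality.

*Step 5: Plateaus.* Fix one argument. Suppose that a rational $l/q\in(0,1)$ in the interior of the range is attained at only one value of the other argument. By Lemma A.3, on one side of that value $\Phi^q(t)>t+l$ for all $t$. On the other side, $\Phi^q(t)<t+l$ for all $t$.

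At the value itself, consider $t\in[0,1)$ such that none of $t,\Phi(t),\dots,\Phi^q(t)$ is an integer. Only finitely many $t$ are excluded, because $\Phi$ is injective. At each remaining $t$, the iterate $\Phi^q(t)$ is continuous in the parameter, so $\Phi^q(t)=t+l$.

Near such a $t$, the first $q$ choices in (18) are constant. A fixed composition of $q$ copies of $F$ and $l\ge1$ copies of $H$ is therefore the identity on an interval. But both maps are strictly increasing, $F$ is affine, and $H$ is strictly concave. The composition is thus strictly concave, a contradiction. By monotonicity, $l/q$ is attained on an interval. ∎

## VI. Examples

### A. Projected gradient descent

Let $n=1$, $x_0=V/2$ and
$$f_k(x)=\tfrac L2\big(x-(-1)^k\tfrac V2\big)^2,\qquad X_k=\{x\mid(-1)^kx\ge-\tfrac V2-R\}.$$
Assumptions 1–4 hold. Under projected gradient descent with step $\alpha$, the projection is never active, and $\xi_k:=(-1)^{k+1}x_k$ obeys
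$$\xi_{k+1}=\tfrac V2+\rho\big(\xi_k+\tfrac V2\big).$$
Thus $\xi_k\to\frac V2+R_c$ and $d_k\to(R_c-R)_+$. By (6), no instance can hold the method (3)–(4) persistently at this level when $R<R_c$.

### B. Numerical values

Take $\kappa=101$, $V=1$ and $R=25$, so that $R_c=50$. In the preceding example, the violation of projected gradient descent converges to $25$. On every instance, the method (3)–(4) has long-run root-mean-square violation at most $25/\sqrt{101}<2.49$. Consequently, violations of size $10$ or more occupy at most $6.2\%$ of its steps. The violation that can be maintained indefinitely against every method approaches $\Delta(25)\approx1.50$ in high dimension.

## VII. Conclusion

Under the overlap condition of [20], the dimension-free minimax problem for constraint violation reduces to the scalar recursion (2), and one over-relaxed projection per step is enough to achieve the optimum. Exact feasibility obeys a zero–one law at $R_c$, while feasibility within a tolerance follows a devil's staircase. The upper bounds hold in every dimension. The lower bounds concern deterministic methods in sufficiently large dimension, and we have not determined the values for randomised methods or for a fixed small dimension.

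## References

[1] S. Agmon. The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 6:382–392, 1954.

[2] H. Balasundaram, K. K. Mahendran, and R. Vaze. Lower bound on the cumulative constrained violation for the OGD+Projection algorithm for constrained online convex optimization (COCO). *arXiv:2607.10808*, 2026.

[3] D. P. Bertsekas. *Convex Optimization Algorithms*. Athena Scientific, 2015.

[4] S. Bubeck, Y. T. Lee, and M. Singh. A geometric alternative to Nesterov's accelerated gradient descent. *arXiv:1506.08187*, 2015.

[5] C. R. Dance and T. Silander. Optimal policies for observing time series and related restless bandit problems. *Journal of Machine Learning Research*, 20:1–93, 2019.

[6] B. Hamoud, I. Usmanova, and K. Y. Levy. Safety in the face of adversity: Achieving zero constraint violation in online learning with slowly changing constraints. In *AISTATS*, 2025.

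[7] S. Hutchinson and M. Alizadeh. Constrained online convex optimization with Polyak feasibility steps. *arXiv:2502.13112*, 2025.

[8] A. Katok and B. Hasselblatt. *Introduction to the Modern Theory of Dynamical Systems*, Chapter 11. Cambridge University Press, 1995.

[9] P. Kolev, G. Martius, and M. Muehlebach. Online learning under adversarial nonlinear constraints. *arXiv:2306.03655*, 2023.

[10] X. Liu, Q. Chen, Z. Wang, and R. Liu. Structure-dependent regret and constraint violation bounds for online convex optimization with time-varying constraints. *arXiv:2603.14319*, 2026.

[11] L. Madden, S. Becker, and E. Dall'Anese. Bounds for the tracking error of first-order online optimization methods. *arXiv:2003.02400*, 2020.

[12] T. S. Motzkin and I. J. Schoenberg. The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 6:393–404, 1954.

[13] M. J. Neely and H. Yu. Online convex optimization with time-varying constraints. *arXiv:1702.04783*, 2017.

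[14] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] A. B. J. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

[16] A. Y. Popkov. Gradient methods for nonstationary unconstrained optimization problems. *Automation and Remote Control*, 66(6):883–891, 2005.

[17] F. Rhodes and C. L. Thompson. Rotation numbers for monotone functions on the circle. *Journal of the London Mathematical Society*, 34:360–368, 1986.

[18] F. Rhodes and C. L. Thompson. Topologies and rotation numbers for families of monotone functions on the circle. *Journal of the London Mathematical Society*, 43:156–170, 1991.

[19] D. Sarkar and A. Chakrabartty. Nested convex-body chasing for online optimization with evolving feasible sets. *arXiv:2608.29074*, 2026.

[20] D. D. Selvaratnam, I. Shames, J. H. Manton, and M. Zamani. Numerical optimisation of time-varying strongly convex functions subject to time-varying constraints. In *IEEE Conference on Decision and Control*, 2018.

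[21] A. Simonetto. Time-varying convex optimization via time-varying averaged operators. *arXiv:1704.07338*, 2017.

[22] A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. In *NeurIPS*, 2024.

## Appendix

### A. Technical Lemmata

The following standard facts are proved for completeness.

*Lemma A.1:* Consider a rooted tree with $M$ children per vertex. If $m>2\delta^{-2}\ln\big(2(M+2)^{5N}\big)$, its vertices can be labelled by unit vectors in $\mathbb R^m$ so that $|\langle u,u'\rangle|\le\delta$ for the labels of any two distinct vertices within distance $5N$. For any vector $q$ and any vertex, fewer than $1/\delta$ children then have labels with $|\langle u,q\rangle|>\sqrt{2\delta}\,\|q\|$.

*Proof:* Label the vertices one at a time. At most $(M+2)^{5N}$ earlier labels constrain the next one. By Hoeffding's inequality, a uniformly random vector in $\{\pm m^{-1/2}\}^m$ violates each constraint with probability at most $2e^{-m\delta^2/2}$. Some choice therefore satisfies them all.

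Suppose $K\ge1$ children satisfy the last inequality. Summing their labels with suitable signs gives $K\sqrt{2\delta}<\sqrt{K+K^2\delta}$, so $K<1/\delta$. ∎

*Lemma A.2:* Suppose $w\ne z$ and $\|y-z\|\le\rho\|w-z\|$. Then some quadratic $f$ with $\sigma I\preceq\nabla^2f\preceq LI$ satisfies $\nabla f(z)=0$, $f(w)=0$ and $\nabla f(w)=(w-y)/\alpha$.

*Proof:* A multiple of a Householder reflection, or of the identity, gives a symmetric matrix $S$ with $\|S\|\le\rho$ and $S(w-z)=y-z$. The eigenvalues of $Q:=(I-S)/\alpha$ lie in $[\sigma,L]$. Take $f(x)=\frac12(x-z)^\top Q(x-z)$ plus a suitable constant. ∎

*Lemma A.3 (see [17], [18]):* Let $\Phi:\mathbb R\to\mathbb R$ be strictly increasing, with $\Phi(t+1)=\Phi(t)+1$.

1. The rotation number exists, and $|\Phi^k(t)-t-k\operatorname{rot}\Phi|\le1$ for all $k$ and $t$.
2. If $\Phi^q(t)\le t+l$ for some $t$ and integers $l$ and $q\ge1$, then $\operatorname{rot}\Phi\le l/q$. The same holds with both inequalities reversed.
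3. On this class of maps, $\operatorname{rot}$ is monotone and is continuous under uniform convergence.

*Proof:* The function $\Phi^k(t)-t$ has period $1$ and oscillation at most $1$. Its supremum is subadditive in $k$, and its infimum is superadditive. Fekete's lemma gives claim 1. Claim 2 and monotonicity follow by iteration.

For fixed $k$ and $t<t'$, we have $(\Phi+\epsilon)^k(t)<(\Phi-\epsilon)^k(t')$ for all small $\epsilon>0$. This follows by induction on $k$, applying the inductive hypothesis to two points strictly between $\Phi(t)$ and $\Phi(t')$. With $t=0$ and $t'=1$, claim 1 gives
$$\operatorname{rot}(\Phi+\epsilon)-\operatorname{rot}(\Phi-\epsilon)\le3/k$$
for all small $\epsilon$. Since $k$ is arbitrary, monotonicity implies continuity. ∎
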